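\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Binom}{Binom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}

\begin{document}

\title{Using Overdispersion to Recover True Rates from Under-reported Counts:\\ Identification and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reported counts reveal the product of a true event rate and a reporting probability. With nonparametric covariate effects, the Poisson-logit (Pogit) model cannot separate the two. We show that overdispersion in reporting makes the separation possible. Let the reporting index contain a non-constant random effect that is independent of the covariates and true counts and meets a tail condition, and let the inverse link be analytic and strictly log-concave. Then one count per unit identifies the true rate, with the link, the covariate effects and the latent distributions all unknown, in each of two cases. In the first, a continuous covariate affects reporting alone. In the second, all covariates may be shared, the reporting index varies continuously, the random effect is unbounded above, and the true counts are Poisson with an independent multiplicative effect that has all moments. We then find the minimax error for the mean true count, assuming a logit link, a bounded random effect with standard deviation at least $\sigma$, and smooth effects of two independent uniform covariates, one for each process. For negative binomial true counts the error is of order $\min\{1,\sigma^{-2}n^{-1/2}\}$. For true counts restricted only by moment bounds it is $n^{-\omega/2+o(1)}$, where $\omega\in(0,1)$ is an explicit ratio of elliptic integrals. Zero-inflation alone forces this slower rate.
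\end{abstract}

\section{Introduction}
\label{sec:intro}

Disease registries, crime statistics and wildlife surveys record only a fraction of the events that occur. If events arise at rate $\lambda$ and each is recorded with probability $p$, the records have mean $\lambda p$, while the quantity of interest is $\lambda$. The Pogit model separates the two factors through a log-linear model for $\lambda$ and a logistic model for $p$.

\citet{brennan2021} showed how fragile this separation is. In their spline experiment, the unconstrained fit recovers $\lambda p$ but neither factor, and they repair it with priors and constraints supplied by experts. They close by proposing count models with overdispersion, with the warning that the added flexibility could make the deconvolution harder still.

We show that the effect of overdispersion depends on where it enters. Suppose that units with equal covariates differ in how well they report. These differences inflate the dispersion of the reported counts when reporting is poor, and they disappear as reporting becomes complete, because a probability cannot exceed one. The relative dispersion due to the true counts does not respond to reporting at all. The relation between the dispersion and the mean therefore shows how far reporting is from complete.

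\paragraph{Contributions and roadmap.}
We study reporting probabilities of the form $F(g(W)+U)$, where $W$ holds the covariates and $U$ is a non-constant random effect independent of $W$ and of the true count. There are three results.

First, we prove \textbf{identification with unknown link, covariate effects and latent distributions} (Theorem~\ref{thm:id}). We assume that $F$ is analytic and strictly log-concave, that $U$ meets a tail condition, and that $g$ varies continuously. One excluded covariate then suffices for true counts of essentially any distribution. No excluded covariate is needed if $U$ is unbounded above and the true counts are Poisson with an independent multiplicative effect that has all moments.

Second, for the logit link, bounded $U$ and a two-covariate design with smooth effects, we give an \textbf{explicit root-$n$ estimator for negative binomial true counts} (Theorem~\ref{thm:nb}). It estimates neither $g$ nor the law of $U$. Its error $\min\{1,\sigma^{-2}n^{-1/2}\}$ is minimax optimal in both the sample size and the lower bound $\sigma$ on the standard deviation of $U$.

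Third, in the same design we find the \textbf{exact minimax exponent for true counts restricted only by moment bounds} (Theorem~\ref{thm:arb}). The rate is polynomial and strictly slower than $n^{-1/2}$.

\paragraph{Paper organization.}
Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:id} treats identification, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:discussion} discusses the assumptions. The proofs are in the appendices.

\section{Existing models for under-reported counts}
\label{sec:background}

\subsection{Models for the true rate and the reporting rate}
The Pogit model of \citet{winkelmann1993} takes $Y^*\sim\Poi(\lambda)$ and $Y\sim\Binom(Y^*,p)$, with $\log\lambda$ and $\logit p$ linear in covariates. Only $Y$ is observed. Latent heterogeneity has long been added to both stages. \citet{schmittlein1985} use a gamma law for $\lambda$ and a beta law for $p$, without covariates. \citet{zhang2006} combines gamma-distributed rates with a parametric regression for $p$. The model closest to ours is that of \citet{stoner2019}, who put Gaussian effects in both $\log\lambda$ and $\logit p$. They use these effects to absorb unobserved covariates, and they fix the level of reporting through an informative prior.

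\subsection{Sources of identification}

\subsubsection{Functional form}
\citet{papadopoulos2012} found a reflection symmetry in the linear Pogit model and removed it by sign or exclusion restrictions. Ecologists use the same model for single-visit surveys \citep{solymos2012}, where its dependence on the assumed link has been criticized \citep{knape2015}. Recently, \citet{mottier2026} proved identification for a linear logit index in a presence-only model. They also found by simulation that pooling yearly intercepts through a random effect improves the estimates. These identification arguments rely on a known link and a parametric index.

\subsubsection{Side information}
Other approaches use fully reported observations \citep{dvorzak2016}, a prior on the reporting rate in the best-served areas \citep{oliveira2022}, or priors and shape constraints \citep{brennan2021}. We know of no earlier result that identifies the absolute true rate from one count in each of many independent units when the link, the covariate effects and the latent laws are all unknown.

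\subsection{Related ideas in other fields}
\citet{sigworth1980} counted ion channels from the parabola that relates the variance of a binomial signal to its mean. Our first identification argument also extrapolates a mean--variance curve, but the curve has unknown form and arises from heterogeneity between units. The last step of our second argument uses the idea that some units come arbitrarily close to a frontier, as in \citet{benmoshe2025}. The U-statistics in Section~\ref{sec:est} are of the type used for quadratic functionals by \citet{bickel1988}. Harmonic measure is the classical tool for quantifying analytic continuation \citep{trefethen2020}. \citet{polyanskiy2019} use complex-analytic bounds on moduli of continuity to obtain minimax rates in mixture problems. In our problem, the argument of the function to be continued is itself unknown and must first be recovered.

\section{Characterizing when $p$ and $\lambda$ can be separated}
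\label{sec:id}

\subsection{The model}
A unit has covariates $W$, a true count $Y^*$, and a real random effect $U$ that is independent of $(W,Y^*)$. We observe $(W,Y)$, where
\begin{equation}
\label{eq:model}
Y\mid W,Y^*,U\sim\Binom(Y^*,P),\qquad P=F\big(g(W)+U\big),
\end{equation}
and $g$ is any measurable real function. The targets are $\lambda(w)=\E[Y^*\mid W=w]$ and $p(w)=\E[P\mid W=w]$. Put
\[
P_t=F(t+U),\qquad m_k(t)=\E P_t^k,\qquad \tau_k(t)=m_k(t)/m_1(t)^k .
\]
We call the model \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] $F$ maps $\R$ onto $(0,1)$, $F'>0$, and $F'/F$ is strictly decreasing. Also, $F$ extends to a bounded holomorphic function on some horizontal strip around $\R$.
\item[(A2)] Either $U$ is constant, or $\E|P_t-m_1(t)|^3=o(\Var P_t)$ as $t\to\infty$.
\end{enumerate}
The logit, probit and complementary log-log links satisfy (A1). Condition (A2) says that, near complete reporting, the variance of $P$ is not driven by rare units that still report badly. It holds whenever $U$ is bounded below. For the logit link it also holds if $\E e^{-2U}<\infty$, which covers Gaussian effects. Both claims are checked in Appendix~\ref{app:lemma}.

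Write $(y)_k=y(y-1)\cdots(y-k+1)$. Under binomial thinning, the observable factorial moments are
\begin{equation}
\label{eq:fact}
\mu_k(w):=\E[(Y)_k\mid W=w]=\E[(Y^*)_k\mid W=w]\;m_k(g(w)).
\end{equation}
The next lemma shows that the factors $m_k$ behave differently at complete reporting than at any finite value of the index.

\begin{lemma}
\label{lem:moments}
In an admissible model, each $m_k$ is real-analytic, $m_1'>0$, and $m_1$ maps $\R$ onto $(0,1)$. If $U$ is not constant, the following also hold for every $k\ge2$.
\begin{enumerate}
\item[(i)] For every $t\in\R$, $\;-k\,m_1'(t)/m_1(t)<(\log\tau_k)'(t)<0$.
\item[(ii)] As $t\to\infty$, $\;\tau_2-1=o(1-m_1)$ and $\tau_k-1=\big(\binom k2+o(1)\big)(\tau_2-1)$.
\end{enumerate}
\end{lemma}

\subsection{Identification}
A quantity is \emph{identified} within a class if every model in the class that generates the true law of $(W,Y)$ gives it the true value, almost surely in $W$. Competing models may differ in $F$, in $g$ and in all latent laws. We say that a real random variable is \emph{rich} if its law is not concentrated on a countable set.

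\begin{theorem}
\label{thm:id}
\leavevmode
\begin{enumerate}
\item[(a)] \textbf{One excluded covariate.} Let $W=(X,Z)$, and consider the admissible models in which $Y^*$ is independent of $Z$ given $X$. Suppose that in the true model $U$ is not constant and that, given $X=x$ for almost every $x$, the variable $g(x,Z)$ is rich and $0<\E[(Y^*)_2\mid X=x]<\infty$. Then $\lambda$ and $p$ are identified. If $Y^*$ has a finite exponential moment given $X$, its conditional law is identified too.

\item[(b)] \textbf{No excluded covariate.} Consider the admissible models in which $U$ is unbounded above and
\begin{equation}
\label{eq:mixed}
Y^*\mid W,V\sim\Poi\big(\lambda(W)V\big),
\end{equation}
where $\lambda>0$, and $V\ge0$ is independent of $W$ with mean one and all moments finite. If $g(W)$ is rich in the true model, then $\lambda$ and the conditional law of $P$ given $W$ are identified.

\item[(c)] \textbf{No random effect in reporting.} If an admissible model satisfies \eqref{eq:mixed} and $U$ is constant, then for every $c\in(0,1)$ there is an admissible model with the same link, the same law of $V$ and the same law of $(W,Y)$ whose true rate is $\lambda/c$.
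\end{enumerate}
\end{theorem}

To see what drives part (a), fix $x$ and plot the normalized second moment $\mu_2/\mu_1^2$ against the mean $\mu_1$ as $z$ varies. The points lie on an analytic curve. By Lemma~\ref{lem:moments}, its slope is negative on $(0,\lambda(x))$ and its left derivative at $\lambda(x)$ is zero. \emph{The true rate is the mean at which the overdispersion would stop falling.} For true counts of the form \eqref{eq:mixed} and an excluded covariate as in (a), parts (a) and (c) show that $\lambda$ is identified if and only if $U$ is not constant.

In part (b), $\lambda$ and $g$ can be arbitrary functions of the same single covariate. The result covers the logit link with Gaussian $U$ and log-normal $V$, which is the model of \citet{stoner2019} with independent units, but it does not require these forms to be known.

The support condition in (b) cannot be dropped. Take the logit link and write $s=e^{g}$ and $B=e^{-U}$. If $B\ge 2b$ for a constant $b>0$, then
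\[
\lambda\,\frac{s}{s+B}=\frac{\lambda s}{s+b}\cdot\frac{s+b}{(s+b)+(B-b)} .
\]
The right side is a logit model with the same observable law and a different true rate.

\section{Estimating the true rate in the two-covariate setting}
\label{sec:est}

We now ask how much data the separation requires. We use the design of the spline experiment in \citet{brennan2021}, where each process depends on its own uniform covariate.

\begin{setting}
\label{set:main}
Fix $\Delta>0$, $u_0<u_1$, $L\ge10(1+\Delta)$ and $0<\sigma\le(u_1-u_0)/4$. We observe $n\ge2$ independent copies of $(X,Z,Y)$ from \eqref{eq:model}, with $P=\expit(g(Z)+U)$, under the following conditions.
\begin{enumerate}
\item $X$ and $Z$ are uniform on $[0,1]$, and $Z$, $U$ and $(X,Y^*)$ are mutually independent.
\item $|g'|\le L$, $g'$ is $L$-Lipschitz, $\max g=0$ and $\min g\le-\Delta$.
\item $U\in[u_0,u_1]$ and $\Var U\ge\sigma^2$.
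\end{enumerate}
We consider two classes of such models.
\begin{itemize}
\item In $\mathcal N$, the count $Y^*$ given $X$ is negative binomial with mean $\lambda(X)$ and variance $\lambda(X)+\kappa\lambda(X)^2$. Here $\kappa\in[0,L]$, and $\lambda:[0,1]\to[1/L,L]$ is $L$-Lipschitz. The value $\kappa=0$ gives Poisson counts.
\item In $\mathcal A$, the law of $Y^*$ given $X$ is arbitrary subject to $\E[(Y^*)_3]\ge1/L$ and $\E[(Y^*)^6]\le L^6$.
\end{itemize}
\end{setting}

The condition $\max g=0$ is a normalization, since a constant can be moved from $g$ to $U$. Our target is the mean true count $a=\E Y^*$. It is the only quantity that ordinary regression does not supply, because
\[
\lambda(x)=a\,\E[Y\mid X=x]/\E Y,\qquad p(z)=\E[Y\mid Z=z]/a .
\]
For a class $\mathcal C$, write $\mathcal R_n(\mathcal C)=\inf_{\hat a}\sup_{\mathcal C}\E|\hat a-a|$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\Delta,u_0,u_1,L)$.

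\subsection{An estimating equation free of $g$ and $U$}

Let $a_k=\E[(Y^*)_k]$, so that $a_1=a$. In this section, $\mu_k(z)=\E[(Y)_k\mid Z=z]=a_km_k(g(z))$. The identity $\expit'=\expit\,(1-\expit)$ gives $m_k'=k(m_k-m_{k+1})$ for every law of $U$. With $r_k=a_k/a_{k+1}$, it follows that
\[
\mu_1'=g'\,(\mu_1-r_1\mu_2),\qquad \mu_2'=2g'\,(\mu_2-r_2\mu_3).
\]
Eliminating $g'$ leaves a linear relation among three observable functions:
\begin{equation}
\label{eq:ee}
f_0=r_1f_1+r_2f_2,\qquad f_0=\mu_1\mu_2'-2\mu_2\mu_1',\quad f_1=\mu_2\mu_2',\quad f_2=-2\mu_3\mu_1' .
\end{equation}

We estimate $r=(r_1,r_2)$ by least squares in an integrated form of \eqref{eq:ee}. Let
\[
w_j(z)=j^{-3}\sin(\pi z)\sin(\pi jz),\qquad \mathcal Tf=\Big(\int_0^1w_jf\Big)_{j\ge1}\in\ell^2 .
\]
Take a smooth symmetric density $K$ supported in $[-1,1]$, and put $h=n^{-1/3}$ and $K_h=K(\cdot/h)/h$. For $j\le n$, estimate $\int w_j\mu_k\mu_l'$ by
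\begin{equation}
\label{eq:ustat}
\frac1{n(n-1)}\sum_{i\ne i'}w_j(Z_i)\,(Y_i)_k\,(Y_{i'})_l\,K_h'(Z_i-Z_{i'}),
\end{equation}
and for $j>n$ estimate it by zero. This gives estimates $\hat t_0,\hat t_1,\hat t_2$ of $\mathcal Tf_0,\mathcal Tf_1,\mathcal Tf_2$. Let $\hat r$ minimize $\|\hat t_0-r_1\hat t_1-r_2\hat t_2\|_{\ell^2}$ over a fixed compact rectangle in $(0,\infty)^2$ that contains all possible values of $r$. Ties are broken by smallest norm.

\begin{lemma}
\label{lem:r}
Uniformly over $\mathcal N\cup\mathcal A$, we have $\E|\hat r-r|\le C\sigma^{-2}n^{-1/2}$.
\end{lemma}

\subsection{Negative binomial true counts}

In $\mathcal N$, let $\ell_k=\E[\lambda(X)^k]/a^k$. Then $a_2=a^2\ell_2(1+\kappa)$ and $a_3=a^3\ell_3(1+\kappa)(1+2\kappa)$. Eliminating $\kappa$ gives
\begin{equation}
\label{eq:a}
a=\frac{2}{\ell_2r_1}-\frac{\ell_2}{\ell_3r_2}.
\end{equation}
The ratios $\ell_k$ do not involve the unknown level of reporting. Indeed $\ell_k=q_k/q_1^k$, where $q_k=\int_0^1\E[Y\mid X=x]^k\,dx$. We estimate $q_1,q_2,q_3$ from a histogram regression of $Y$ on $X$, as specified in Appendix~\ref{app:nb}. We insert these estimates and $\hat r$ in \eqref{eq:a} and truncate the result to $[1/L,L]$.

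\begin{theorem}
\label{thm:nb}
In Setting~\ref{set:main}, for all $n$ and $\sigma$,
\[
c\min\Big\{1,\frac1{\sigma^2\sqrt n}\Big\}\le\mathcal R_n(\mathcal N)\le C\min\Big\{1,\frac1{\sigma^2\sqrt n}\Big\}.
\]
The estimator just described attains the upper bound without using $\sigma$. The lower bound holds even for Poisson true counts with a constant rate.
\end{theorem}

Thus a small error $\varepsilon$ takes on the order of $\sigma^{-4}\varepsilon^{-2}$ units. Unknown negative binomial dispersion changes only the constant, and the problem becomes impossible as the overdispersion in reporting vanishes.

\subsection{True counts of unknown distribution}

Adding zeros to the law of $Y^*$ changes $a$ but none of the ratios $r_k$. In $\mathcal A$, therefore, no formula like \eqref{eq:a} exists. Instead, $r_1$ lets us recover the index $g$, and the mean can then be continued analytically in $s=e^g$ to $s=\infty$. To state the cost of this continuation, put $b_0=e^{-u_1}$ and $b_1=e^{-u_0}$, and define
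\begin{equation}
\label{eq:omega}
\begin{gathered}
Q(s)=(s+b_1)(s+b_0)(s-e^{-\Delta})(s-1),\\
J_-=\int_{-\infty}^{-b_1}\frac{ds}{\sqrt{Q(s)}},\qquad J_+=\int_1^\infty\frac{ds}{\sqrt{Q(s)}},\qquad \omega=\frac{J_-}{J_-+J_+}\in(0,1).
\end{gathered}
\end{equation}

\begin{theorem}
\label{thm:arb}
In Setting~\ref{set:main}, with $\Delta,u_0,u_1,L$ and $\sigma$ fixed,
\[
\mathcal R_n(\mathcal A)=n^{-\omega/2+o(1)}\qquad\text{as }n\to\infty .
\]
The lower bound holds even if $g(z)=\Delta(z-1)$ is known and $Y^*$ is a zero-inflated $\Poi(1)$ variable.
\end{theorem}

In particular, the exponent would be no better if the reporting index were known and linear.

\paragraph{Example.}
Let $e^{-\Delta}=1/4$, $b_0=1/4$ and $b_1=1$. The covariate then changes the odds of reporting by a factor of at least four, and at its best value the units report between 50\% and 80\% of their events. The roots of $Q$ are symmetric about zero, so $\omega=1/2$. The minimax error is of order $n^{-1/2}$ in $\mathcal N$ and is $n^{-1/4+o(1)}$ in $\mathcal A$.

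\section{Discussion}
\label{sec:discussion}

In Setting~\ref{set:main}, the question of \citet{brennan2021} about overdispersion has a three-part answer. Overdispersion in reporting supplies the information that the nonparametric Pogit model lacks. Negative binomial overdispersion in the true counts leaves the minimax rate unchanged. Zero-inflation slows the rate by a power of $n$, and no other law of the true counts in $\mathcal A$ lowers the exponent further.

These conclusions rest on structural assumptions. The reporting effect must be independent of the true count and must enter the index additively. The analyticity in (A1) also matters. If $g$ and $U$ are bounded and \eqref{eq:mixed} holds, a link that is merely smooth could equal $cF$ on the whole relevant range, and $\lambda$ could be replaced by $\lambda/c$. Theorem~\ref{thm:id} is a statement about populations, and we claim no rate for unknown links or for shared covariates. Even in Setting~\ref{set:main}, the factor $\sigma^{-4}$ in the sample size shows that expert information remains valuable when reporting is nearly homogeneous.

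Two natural next steps are to find the rates in the setting of Theorem~\ref{thm:id}(b) and to test the estimator on data with held-out totals.

\appendix

\section{Proof of Lemma~\ref{lem:moments}}
\label{app:lemma}

Since $F$ is bounded and holomorphic on a strip, so is $m_k$, and we may differentiate under the expectation. By Cauchy's estimate, $F'$ is bounded on $\R$. We have $m_1'(t)=\E F'(t+U)>0$, and dominated convergence gives the limits $0$ and $1$ for $m_1$.

\textbf{Part (i).} Let $\psi=(F'/F)(t+U)$ and write $\E_k[\,\cdot\,]=\E[P_t^k\,\cdot\,]/m_k$. Then $(\log m_k)'=k\,\E_k\psi$, which is finite because $P_t\psi$ is bounded. Hence
\[
(\log\tau_k)'=k(\E_k\psi-\E_1\psi).
\]
For $k\ge2$, $P_t^{k-1}$ is strictly increasing in $U$ and $\psi$ is strictly decreasing in $U$. As $U$ is not constant, their covariance under $\E_1$ is negative. Therefore
\[
0<\E_k\psi=\frac{\E_1[P_t^{k-1}\psi]}{\E_1[P_t^{k-1}]}<\E_1\psi=\frac{m_1'}{m_1},
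\]
which proves (i).

\textbf{Part (ii).} By the Cauchy--Schwarz inequality and (A2),
\[
(\Var P_t)^2\le\E|P_t-m_1|\;\E|P_t-m_1|^3\le2(1-m_1)\cdot o(\Var P_t).
\]
So $\tau_2-1=\Var P_t/m_1^2=o(1-m_1)$. Next let $\xi=P_t/m_1-1$. It has mean zero, satisfies $|\xi|\le1$ for large $t$, and has $\E|\xi|^3=o(\E\xi^2)$. Expanding $\tau_k=\E(1+\xi)^k$ gives the second claim.

\textbf{Sufficient conditions for (A2).} If $U\ge u$, then $|P_t-m_1|\le1-F(t+u)\to0$, which gives (A2). Now let $F=\expit$, and suppose that $B=e^{-U}$ is non-constant and square integrable. Then $e^t(1-P_t)=BP_t\to B$ in $L^2$, so $e^{2t}\Var P_t\to\Var B>0$. Also
\[
e^{2t}\,\E|P_t-m_1|^3\le8e^{2t}\,\E(1-P_t)^3\le8\,\E[B^2(1-P_t)]\to0 .
\]
This gives (A2). \qed

\section{Proof of Theorem~\ref{thm:id}}

Tildes mark a competing model that generates the same law of $(W,Y)$. We use the fact that two real-analytic functions on an open interval coincide if they agree on an uncountable set.

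\textbf{Part (a).} Condition on $X=x$, with $x$ outside a null set, and put $a_k=\E[(Y^*)_k\mid X=x]$. By \eqref{eq:fact}, the numbers $a_1,a_2,\tilde a_1,\tilde a_2$ are all positive and finite. Define the analytic function
\[
\rho(y)=\frac{a_2}{a_1^2}\,\tau_2\big(m_1^{-1}(y/a_1)\big),\qquad0<y<a_1,
\]
and define $\tilde\rho$ on $(0,\tilde a_1)$ in the same way. Almost surely, $\rho(\mu_1)=\mu_2/\mu_1^2=\tilde\rho(\mu_1)$. The variable $\mu_1=a_1m_1(g(x,Z))$ is rich, so $\rho=\tilde\rho$ on $(0,\min\{a_1,\tilde a_1\})$.

By Lemma~\ref{lem:moments}(i), $\rho'<0$. Hence $\tilde\rho$ is not constant, so $\tilde U$ is not constant and $\tilde\rho'<0$ on $(0,\tilde a_1)$. Suppose that $a_1<\tilde a_1$. By Lemma~\ref{lem:moments}(ii),
\[
\tilde\rho(y)=\rho(y)=a_2/a_1^2+o(a_1-y)\qquad\text{as }y\uparrow a_1 .
\]
This gives $\tilde\rho'(a_1)=0$, a contradiction. The case $\tilde a_1<a_1$ is symmetric. Thus $\lambda(x)=a_1$ is identified, and so is $p=\mu_1/\lambda$.

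Suppose now that $Y^*$ has an exponential moment. The same argument shows that the analytic function on $(0,a_1)$ that expresses $\mu_k/\mu_1^k$ in terms of $\mu_1$ is common to both models. Its limit at $a_1$ is $a_k/a_1^k$. So all moments of $Y^*$ are identified, and they determine its law.

\textbf{Part (b).} Put $\alpha_k=\E V^k$ and $\rho_k(w)=\mu_k(w)/\mu_1(w)^k=\alpha_k\tau_k(g(w))$. In both models $U$ is not constant. By Lemma~\ref{lem:moments}, $\alpha_2\tau_2$ is a decreasing analytic diffeomorphism from $\R$ onto an interval $(\alpha_2,\beta)$ with $\beta\le\infty$. Hence $\rho_k=S_k(\rho_2)$, where
\[
S_k=(\alpha_k\tau_k)\circ(\alpha_2\tau_2)^{-1}
\]
is analytic on $(\alpha_2,\beta)$. Since $\rho_2(W)$ is rich, the intervals $(\alpha_2,\beta)$ and $(\tilde\alpha_2,\tilde\beta)$ overlap, and $S_k=\tilde S_k$ on their intersection for every $k$.

Suppose that $\alpha_2>\tilde\alpha_2$. Then $\alpha_2\in(\tilde\alpha_2,\tilde\beta)$, so $\alpha_2=\tilde\alpha_2\tilde\tau_2(t_*)$ for some finite $t_*$. By Lemma~\ref{lem:moments}(ii), as $v\downarrow0$,
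\[
\tilde S_k\big(\alpha_2(1+v)\big)=S_k\big(\alpha_2(1+v)\big)=\alpha_k\Big(1+\tbinom k2v+o(v)\Big).
\]
Computing the derivative of $\log\tilde S_k(y)$ with respect to $\log y$ at $y=\alpha_2$ in two ways gives
\[
\binom k2=\frac{(\log\tilde\tau_k)'(t_*)}{(\log\tilde\tau_2)'(t_*)}\qquad\text{for all }k\ge2 .
\]
By Lemma~\ref{lem:moments}(i), the right side is $O(k)$, a contradiction. By symmetry, $\alpha_2=\tilde\alpha_2$.

It follows that $\alpha_k=\lim_{y\downarrow\alpha_2}S_k(y)=\tilde\alpha_k$, so $\tau_k(g(w))=\rho_k(w)/\alpha_k$ is identified for every $k$. Since $U$ is unbounded above, $P_t$ has essential supremum one. Therefore $m_k^{1/k}\to1$ and
\[
\lim_{k\to\infty}\tau_k(g(w))^{1/k}=1/p(w).
\]
This identifies $p$, then $\lambda=\mu_1/p$, and then every moment $m_k=\tau_kp^k$ of the bounded variable $P$ given $W$.

\textbf{Part (c).} Given $(W,V)$, the count $Y$ is Poisson with mean $\lambda(W)p(W)V$. Take $\tilde\lambda=\lambda/c$, $\tilde U=0$ and $\tilde g=F^{-1}(cp)$. \qed

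\section{Proof of Lemma~\ref{lem:r}}

In both classes, $\E[(Y^*)^6]\le C$ and $c\le a_k\le C$ for $k\le3$. For $\mathcal A$, the lower bounds follow from $a_3^2\le\E[(Y^*)^6]\,\P(Y^*\ge3)$. So the rectangle in the definition of $\hat r$ exists. For $k\le3$, the functions $\mu_k$ and $\mu_k'$ are uniformly bounded and Lipschitz, and $\E[(Y)_k^2\mid Z]\le C$. Write $B=e^{-U}\in[b_0,b_1]$ and $p_t(b)=e^t/(e^t+b)$.

\textbf{Step 1: conditioning of the equation.} We claim that
\begin{equation}
\label{eq:cond}
\|\mathcal T(\alpha f_1+\beta f_2)\|_{\ell^2}\ge c\,\sigma^2(|\alpha|+|\beta|)\qquad\text{for all }\alpha,\beta\in\R .
\end{equation}
Let $\nu$ be the law of $B$ and let $v=\Var B$. Since $|e^{-u}-e^{-u'}|\ge b_0|u-u'|$ on $[u_0,u_1]$, we have $v\ge b_0^2\sigma^2$. Let $\Pi$ be the probability measure $(b-b')^2\nu(db)\nu(db')/(2v)$, and define
\[
A_1(t)=m_3(t)\big(m_1(t)-m_2(t)\big),\qquad A_2(t)=e^{-2t}\int p_t(b)^3p_t(b')^3\,d\Pi(b,b').
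\]
Let $B'$ be an independent copy of $B$ and put $P_t'=p_t(B')$. Then $P_t-P_t'=e^{-t}P_tP_t'(B'-B)$, so
\[
m_1m_3-m_2^2=\tfrac12\,\E\big[P_tP_t'(P_t-P_t')^2\big]=vA_2 .
\]
Thus $m_2(m_2-m_3)=A_1-vA_2$, and
\begin{equation}
\label{eq:fA}
f_1=2a_2^2\,g'\cdot(A_1-vA_2)\circ g,\qquad f_2=-2a_1a_3\,g'\cdot A_1\circ g .
\end{equation}

Now let $\nu$ and $\Pi$ range separately over all probability measures on $[b_0,b_1]$ and $[b_0,b_1]^2$. Both sets are weakly compact. The functions $g$ allowed by Setting~\ref{set:main} form a compact subset of $C^1[0,1]$. For every $\nu$ and $\Pi$, the functions $A_1$ and $A_2$ are analytic, with
\[
e^tA_1(t)\to\int b\,d\nu>0,\qquad e^{2t}A_2(t)\to1\qquad\text{as }t\to\infty .
\]
They are therefore linearly independent on every interval. Since $g$ is not constant, $g'\cdot A_1\circ g$ and $g'\cdot A_2\circ g$ are linearly independent too. The map $\mathcal T$ is bounded on $L^2[0,1]$, and it is injective because the sine system is complete. So the function
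\[
(g,\nu,\Pi,x_1,x_2)\longmapsto\big\|\mathcal T\big(g'\cdot(x_1A_1+x_2A_2)\circ g\big)\big\|_{\ell^2}
\]
is continuous and positive on the compact set where $|x_1|+|x_2|=1$. It has a positive minimum, which does not depend on $\sigma$. By \eqref{eq:fA}, the left side of \eqref{eq:cond} is at least
\[
c\big(|\alpha a_2^2-\beta a_1a_3|+v|\alpha|\big).
\]
This proves \eqref{eq:cond}, because $v\ge b_0^2\sigma^2$ and $\sigma\le C$.

\textbf{Step 2: the U-statistics.} Fix $k,l\le3$ and $j\le n$. Let $w=jw_j$, so that $\|w\|_{C^2}\le C$, and both $w$ and $w'$ vanish at $0$ and $1$. Extend $\psi=w\mu_k$ by zero outside $[0,1]$. Then $\psi'$ is $C$-Lipschitz on $\R$. Consider the kernel
\[
H=w(Z_1)(Y_1)_k(Y_2)_lK_h'(Z_1-Z_2).
\]
Integration by parts gives
\begin{align*}
\E[H\mid Z_2,Y_2]&=-(Y_2)_l\,(K_h*\psi')(Z_2),\\
\E[H\mid Z_1,Y_1]&=w(Z_1)(Y_1)_k\Big\{K_h(Z_1)\mu_l(0)-K_h(Z_1-1)\mu_l(1)+\int_0^1K_h(Z_1-z)\mu_l'(z)\,dz\Big\}.
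\end{align*}
Both have bounded second moments, since $|w|\le Ch^2$ within distance $h$ of the endpoints. Also $\E H^2\le Ch^{-3}$. By Hoeffding's decomposition, the U-statistic with kernel $H$ has variance at most $C(n^{-1}+n^{-2}h^{-3})\le C/n$.

Its mean is $-\int_0^1\mu_l\,(K_h*\psi')$. Extend $\mu_l$ continuously by constants outside $[0,1]$. Outside $[0,1]$, the function $K_h*\psi'$ is $O(h)$ and is supported on two intervals of length $h$. The mean is therefore
\[
-\int_\R\mu_l\,(K_h*\psi)'+O(h^2)=\int_0^1\mu_l'\,(K_h*\psi)+O(h^2)=\int_0^1w\mu_k\mu_l'+O(h^2),
\]
where the last step uses the symmetry of $K$. So \eqref{eq:ustat} has mean squared error at most $C/(j^2n)$. The coordinates $j>n$ contribute at most $C\sum_{j>n}j^{-6}$. Hence $\xi=\sum_{i=0}^2\|\hat t_i-\mathcal Tf_i\|_{\ell^2}$ satisfies $\E\xi\le Cn^{-1/2}$.

\textbf{Step 3: least squares.} On the rectangle, the empirical and population residual norms differ by at most $C\xi$. By \eqref{eq:ee}, the population residual vanishes at $r$. Its norm at $\hat r$ is therefore at most $2C\xi$. By \eqref{eq:cond}, that norm is at least $c\sigma^2|\hat r-r|$. \qed

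\section{Proof of Theorem~\ref{thm:nb}}
\label{app:nb}

We use two standard tools, both here and in Appendix~\ref{app:arb}. The first is a bound for histogram plug-in estimates.

\begin{lemma}
\label{lem:hist}
Let $(T_i,\xi_i)$, $i\le n$, be independent copies of $(T,\xi)$, where $T$ is uniform on $[0,1]$, $\xi\in\R^d$ and $\E|\xi|^2\le C$. Suppose that $f(t)=\E[\xi\mid T=t]$ is $C$-Lipschitz. Divide $[0,1]$ into $M=\lceil n^{1/3}\rceil$ equal bins, and on each bin let $\hat f=(M/n)\sum_i\xi_i1\{T_i\in\text{bin}\}$. Then, for every $\Phi$ with bounded $C^2(\R^d)$ norm,
\[
\E\Big|\int_0^1\Phi(\hat f)-\int_0^1\Phi(f)\Big|\le C'\|\Phi\|_{C^2}\,n^{-1/2},
\]
where $C'$ depends only on $C$ and $d$.
\end{lemma}

\begin{proof}
Take $\|\Phi\|_{C^2}=1$, and let $\bar f=\E\hat f$ be the bin average of $f$. Expand both $\Phi(f)$ and $\Phi(\hat f)$ around $\bar f$. For $f$, the linear term integrates to zero and the remainder is $O(M^{-2})$. For $\hat f$, the integral of the linear term is the centered sample mean of $\nabla\Phi(\bar f(T_i))\cdot\xi_i$, which has variance $O(1/n)$. The expected remainder is $O(\E\int|\hat f-\bar f|^2)=O(M/n)$.
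\end{proof}

The second is Le Cam's two-point bound. Suppose that two models have $\chi^2$ divergence at most $1/n$ for one observation. For $n$ observations their $\chi^2$ divergence is at most $e-1$, so their total variation distance is at most $\frac12\sqrt{e-1}<\frac23$. If their targets differ by $\delta$, the two mean absolute errors of any estimator sum to at least $\delta/3$. The minimax error is then at least $\delta/6$.

\textbf{Upper bound.} For $k\le3$, apply Lemma~\ref{lem:hist} with $(T,\xi)=(X,Y)$ and a smooth compactly supported $\Phi$ that equals $y^k$ on $[0,L]$. Here $f=\lambda\cdot\E P$ is Lipschitz and takes values in $[c,L]$. Truncate the resulting estimate of $q_k$ to $[c^k,L^k]$. Its mean absolute error is at most $Cn^{-1/2}$. The right side of \eqref{eq:a} is Lipschitz in $(r_1,r_2,q_1,q_2,q_3)$ on the compact set where the estimates lie. By Lemma~\ref{lem:r}, $\E|\hat a-a|\le C\sigma^{-2}n^{-1/2}$. The final truncation also bounds the error by $L$.

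\textbf{Lower bound.} Let $p_*(z)=\expit\big(2\Delta(z-1)+(u_0+u_1)/2\big)$. For $\delta\ge0$, put $\eta_\delta=\logit(e^{-\delta}p_*)$ and take
\[
Y^*\sim\Poi(e^\delta),\qquad g=\eta_\delta-\eta_\delta(1),\qquad U=\eta_\delta(1)\pm\sigma\ \text{ with equal probabilities},
\]
with $Y^*$ independent of $X$. The function $g$ is increasing and tends to $2\Delta(z-1)$ in $C^2$ as $\delta\to0$. Since $\sigma\le(u_1-u_0)/4$, these models belong to $\mathcal N$ for $\delta\le\delta_0$, where $\delta_0>0$ does not depend on $\sigma$. The conditional mass function of $Y$ is
\[
\pi_{\delta,\sigma}(y\mid z)=\tfrac12\sum_\pm\Poi\big(y;\,e^\delta\expit(\eta_\delta(z)\pm\sigma)\big).
\]
This expression is even in $\sigma$, and at $\sigma=0$ it does not depend on $\delta$. So $\partial_\delta\pi$ and $\partial_\sigma\partial_\delta\pi$ vanish at $\sigma=0$. The Poisson means lie in $[c,C]$ and have bounded derivatives up to third order in $(\delta,\sigma)$. Hence
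\[
|\partial_\sigma^2\partial_\delta\pi|\le C^{y+1}/y!,\qquad \pi_{0,\sigma}\ge c^{y+1}/y! .
\]
Taylor's theorem gives $|\pi_{\delta,\sigma}-\pi_{0,\sigma}|\le\delta\sigma^2C^{y+1}/y!$. Summing over $y$, we obtain $\chi^2\le C\delta^2\sigma^4$. Take $\delta=c\min\{1,\sigma^{-2}n^{-1/2}\}$ with $c$ small. The targets differ by $e^\delta-1\ge\delta$, and the two-point bound completes the proof. \qed

\section{Proof of Theorem~\ref{thm:arb}}
\label{app:arb}

In this appendix, constants may also depend on $\sigma$. Constants with the subscript $\gamma$ may further depend on a small number $\gamma>0$, which tends to zero at the end of each argument.

\subsection{The conformal map}
Let $I=[e^{-\Delta},1]$ and $\Gamma=[-b_1,-b_0]$, and let $\hat{\mathbb C}$ be the Riemann sphere. The Schwarz--Christoffel integral $\zeta(s)=\int_1^sQ^{-1/2}$ maps the upper half-plane onto a rectangle
\[
0<\operatorname{Re}\zeta<J_-+J_+,\qquad 0<\operatorname{Im}\zeta<J',
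\]
and it is continuous up to the boundary. It sends $I$ to the left side and $\Gamma$ to the right side. The point $\infty$ goes to $J_+$ on the bottom side, and $0$ goes to a point on the top side.

Put $\phi=\exp(\pi\zeta/J')$ and $R=\exp(\pi(J_-+J_+)/J')$. By reflection, $\phi$ extends to a conformal map from $\hat{\mathbb C}\setminus(I\cup\Gamma)$ onto the annulus $1<|\phi|<R$, with $\phi(\bar s)=\overline{\phi(s)}$. Its modulus is continuous on $\hat{\mathbb C}$, and
\[
|\phi|=1\text{ on }I,\qquad|\phi|=R\text{ on }\Gamma,\qquad\phi(\infty)=R^{1-\omega},\qquad\phi(0)<-1 .
\]
Thus $u=1-\log|\phi|/\log R$ is harmonic off $I\cup\Gamma$, equals $1$ on $I$ and $0$ on $\Gamma$, and has $u(\infty)=\omega$.

\subsection{Upper bound}

In $\mathcal A$, the vector $(\mu_1,\mu_2)$ takes values in $[0,L^2]^2$. Let $e_j$, $j\in\mathbb Z^2$, be the Fourier modes of the square $\Sigma=(-L^2,2L^2)^2$, and put $\vartheta_j=\int_0^1e_j(\mu_1(z),\mu_2(z))\,dz$. For two models in $\mathcal A$, define the distance
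\[
\varepsilon=|r_1-\tilde r_1|+\sum_j(1+|j|)^{-5}|\vartheta_j-\tilde\vartheta_j| .
\]
We will prove the stability estimate
\begin{equation}
\label{eq:modulus}
|a-\tilde a|\le C_{\omega'}\,\varepsilon^{\omega'}\qquad\text{for every }\omega'\in(0,\omega).
\end{equation}

This estimate implies the upper bound. Apply Lemma~\ref{lem:hist} with $T=Z$, $\xi=(Y,(Y)_2)$ and $\Phi=e_j$, for which $\|e_j\|_{C^2}\le C(1+|j|)^2$. Together with Lemma~\ref{lem:r}, it gives an estimate of $(r_1,(\vartheta_j))$ whose expected distance from the truth is at most $Cn^{-1/2}$. The weighted $\ell^1$ space is separable, so we can fix a sequence of models that is dense in $\mathcal A$ for this distance. Select the first whose distance from the estimate is within $1/n$ of the infimum, and let $\hat a$ be its mean true count. The selected model has expected distance at most $Cn^{-1/2}$ from the truth. By \eqref{eq:modulus} and Jensen's inequality, $\E|\hat a-a|=O(n^{-\omega'/2})$ uniformly over $\mathcal A$.

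To prove \eqref{eq:modulus}, we may assume that $0<\varepsilon\le\varepsilon_0(\gamma)<1$. Larger distances are covered because $a$ is bounded. The case of distance zero follows because the argument uses $\varepsilon$ only as an upper bound. Define
\[
y(t)=a\,m_1(t),\qquad G=y^{-1},\qquad\Psi=a_2\,m_2\circ G,
\]
so that $\mu_2=\Psi(\mu_1)$. Let $\mathcal Y=[y_-,y_+]=y([\min g,0])$ be the range of $\mu_1$. We have $\min g\ge-L$, and on $[-L,0]$,
\begin{equation}
\label{eq:ode}
y'=y-r_1\Psi(y)=a\,\E[P_t(1-P_t)]\in[c,C].
\end{equation}
So $\mathcal Y$ has length at least $c$. Each derivative of $\Psi$ is bounded on $\mathcal Y$, uniformly over $\mathcal A$.

We need two further facts. Since $|\mu_1'|\le C$, every continuous $\varphi\ge0$ satisfies
\begin{equation}
\label{eq:dom}
\int_0^1\varphi(\mu_1(z))\,dz\ge c\int_{\mathcal Y}\varphi .
\end{equation}
By Fourier expansion, every smooth $\Phi$ with compact support in $\Sigma$ satisfies
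\begin{equation}
\label{eq:dual}
\Big|\int_0^1\Phi(\mu_1,\mu_2)-\int_0^1\Phi(\tilde\mu_1,\tilde\mu_2)\Big|\le C\varepsilon\|\Phi\|_{C^5}.
\end{equation}
Below, each test function is tacitly multiplied by a fixed cutoff in its second argument that equals one on $[0,L^2]$.

\textbf{Step 1: the ranges nearly agree.} Suppose that corresponding endpoints of $\mathcal Y$ and $\tilde{\mathcal Y}$ differ by more than $\gamma$. For small $\gamma$, one range then contains an interval of length $\gamma$ that misses the other. Using a bump function on this interval in \eqref{eq:dom} and \eqref{eq:dual} gives $c\gamma\le C_\gamma\varepsilon$. This is false if $\varepsilon_0(\gamma)$ is small enough. Hence $|y_\pm-\tilde y_\pm|\le\gamma$. Choose a smooth cutoff $\chi$ that is supported in $[y_-+\gamma,y_+-\gamma]\subset\mathcal Y\cap\tilde{\mathcal Y}$ and equals one on $\mathcal Y_\gamma=[y_-+2\gamma,y_+-2\gamma]$. Its derivatives can be bounded in terms of $\gamma$ and their order.

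\textbf{Step 2: the moment curves nearly agree.} Put $D=\chi\cdot(\Psi-\tilde\Psi)$ and
\[
\Phi(y_1,y_2)=\chi(y_1)D(y_1)\big(y_2-\tilde\Psi(y_1)\big).
\]
Then $\Phi(\tilde\mu_1,\tilde\mu_2)=0$ and $\Phi(\mu_1,\mu_2)=D(\mu_1)^2$. By \eqref{eq:dom} and \eqref{eq:dual},
\[
\|D\|_{L^2}^2\le C_\gamma\,\varepsilon\,\|D\|_{C^5}.
\]
Choose an integer $q\ge12/\gamma$ and put $\beta=6/q$. Since $\|D\|_{H^q}\le C_\gamma$, Sobolev embedding and interpolation give
\[
\|D\|_{C^5}\le C\|D\|_{H^6}\le C\|D\|_{L^2}^{1-\beta}\|D\|_{H^q}^{\beta}\le C_\gamma\|D\|_{L^2}^{1-\beta}.
\]
It follows that $\|D\|_{L^2}^{1+\beta}\le C_\gamma\varepsilon$, and then
\[
\sup_{\mathcal Y_\gamma}|\Psi-\tilde\Psi|\le C_\gamma\,\varepsilon^{(1-\beta)/(1+\beta)}\le C_\gamma\,\varepsilon^{1-\gamma}.
\]

\textbf{Step 3: the indices nearly agree.} By \eqref{eq:ode}, $G'(y)=1/(y-r_1\Psi(y))$ on $\mathcal Y$, and the denominator is at least $c$. The same holds for $\tilde G$ on $\tilde{\mathcal Y}$. By Step 2, $|G'-\tilde G'|\le C_\gamma\varepsilon^{1-\gamma}$ on $\mathcal Y_\gamma$. Put $t_*=(\tilde G-G)(y_+-2\gamma)$. Then
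\[
|\tilde G-G-t_*|\le C_\gamma\,\varepsilon^{1-\gamma}\quad\text{on }\mathcal Y_\gamma .
\]
We have $G(y_+)=\tilde G(\tilde y_+)=0$ and $G(y_-)\le-\Delta$. So there is a constant $C_0$, independent of $\gamma$, such that $|t_*|\le C_0\gamma$ and $G(\mathcal Y_\gamma)\supset[-\Delta+C_0\gamma,-C_0\gamma]$. For $t$ in this interval, $y(t)=\tilde y(\tilde G(y(t)))$. Since $\tilde y$ is Lipschitz on $\R$,
\begin{equation}
\label{eq:close}
|y(t)-\tilde y(t+t_*)|\le C_\gamma\,\varepsilon^{1-\gamma}\qquad\text{for }-\Delta+C_0\gamma\le t\le-C_0\gamma .
\end{equation}

\textbf{Step 4: continuation to complete reporting.} Define
\[
f(s)=a\,\E\frac s{s+B}-\tilde a\,\E\frac s{s+e^{-t_*}\tilde B}.
\]
This function is holomorphic on $\hat{\mathbb C}\setminus\Gamma_\gamma$, where $\Gamma_\gamma=[-e^{C_0\gamma}b_1,-e^{-C_0\gamma}b_0]$, and $f(\infty)=a-\tilde a$. By \eqref{eq:close}, $|f|\le C_\gamma\varepsilon^{1-\gamma}$ on $I_\gamma=[e^{-\Delta+C_0\gamma},e^{-C_0\gamma}]$.

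Let $u_\gamma$ be the harmonic function constructed above for the pair $(I_\gamma,\Gamma_\gamma)$, and put $\omega_\gamma=u_\gamma(\infty)$. The integrals in \eqref{eq:omega} depend continuously on the four distinct roots, so $\omega_\gamma\to\omega$ as $\gamma\to0$. The set $\{u_\gamma\ge\gamma\}$ is compact in $\hat{\mathbb C}$ and misses $\Gamma_\gamma$, so $|f|\le C_\gamma$ on it. The function
\[
\log|f|-(u_\gamma-\gamma)\log\varepsilon
\]
is subharmonic on $\{\gamma<u_\gamma<1\}$ and is at most $\log C_\gamma$ on the boundary of that set. The maximum principle, applied at $\infty$, gives $|a-\tilde a|\le C_\gamma\varepsilon^{\omega_\gamma-\gamma}$. Taking $\gamma$ small proves \eqref{eq:modulus}.

\subsection{Lower bound}

\textbf{Step 1: a signed measure that is hard to detect.} For an integer $N\ge1$, let $T_N=\phi^N+\phi^{-N}$. The boundary values of $\phi$ on the two sides of $I$ are conjugate and have modulus one. So $T_N$ is continuous across $I$, and by Morera's theorem it is holomorphic on $\hat{\mathbb C}\setminus\Gamma$. Put $D_N=(T_1-T_1(0))\,T_N$. Since $T_1(0)<-2$ and $T_1(\infty)>2$,
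\[
D_N(0)=0,\qquad|D_N|\le C|\phi|^N,\qquad D_N(\infty)\ge R^{(1-\omega)N}.
\]
The function $D_N(s)/s$ is holomorphic off $\Gamma$ and vanishes at $\infty$. On the two sides of $\Gamma$ it has continuous, conjugate boundary values of modulus at most $CR^N$. Shrinking the contour in Cauchy's formula onto $\Gamma$ gives a real function $v_N$ with
\[
\frac{D_N(s)}s=\int_{b_0}^{b_1}\frac{v_N(b)}{s+b}\,db,\qquad|v_N|\le CR^N,\qquad\int_{b_0}^{b_1}v_N=D_N(\infty).
\]
Given $\gamma\in(0,1)$, choose a closed complex neighborhood of $I$ that misses $0$ and on which $|\phi|\le R^\gamma$. Apply Cauchy's estimate to the derivative of order $k-1$ of $D_N(s)/s$ on discs inside this neighborhood. The result is
\begin{equation}
\label{eq:small}
\Big|\int_{b_0}^{b_1}\Big(\frac s{s+b}\Big)^kv_N(b)\,db\Big|\le C_\gamma^kR^{\gamma N}\qquad\text{for all }s\in I,\ k\ge1 .
\end{equation}

\textbf{Step 2: two models.} Let $g(z)=\Delta(z-1)$, so that $s=e^{g(z)}\in I$. A positive measure $\Lambda$ on $[b_0,b_1]$ with total mass $a\in[1/4,3/4]$ defines a model as follows. Let $B$ have law $\Lambda/a$. Independently of $X$, let $Y^*$ be $\Poi(1)$ with probability $a$ and zero otherwise. Then $\E Y^*=a$, the moment conditions of $\mathcal A$ hold, and
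\begin{equation}
\label{eq:zip}
\P(Y=y\mid Z=z)=1\{y=0\}+\int\Big[\Poi\Big(y;\frac s{s+b}\Big)-1\{y=0\}\Big]\Lambda(db).
\end{equation}

Let $\Lambda_0$ be one half of the law of $e^{-U}$, with $U$ uniform on $[u_0,u_1]$. Its density is bounded below, and $\Var U=(u_1-u_0)^2/12>\sigma^2$. Put
\[
\Lambda_1(db)=\Lambda_0(db)+c_0R^{-N}v_N(b)\,db .
\]
For a small $c_0>0$ that does not depend on $N$, both measures define models in $\mathcal A$. Their targets differ by $c_0R^{-N}D_N(\infty)\ge c_0R^{-\omega N}$.

\textbf{Step 3: the divergence.} With $x=s/(s+b)$, the bracket in \eqref{eq:zip} equals
\[
\sum_{j\ge0,\ y+j\ge1}\frac{(-1)^jx^{y+j}}{y!\,j!}.
\]
This series has no constant term, so \eqref{eq:small} applies to every term. The two conditional probabilities of $\{Y=y\}$ therefore differ by at most $R^{-(1-\gamma)N}C_\gamma^{y+1}/y!$. Under $\Lambda_0$, this probability is at least $c^{y+1}/y!$. Summing over $y$ gives
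\[
\chi^2\le C_\gamma R^{-2(1-\gamma)N}.
\]
Choose the smallest $N$ for which this bound is at most $1/n$. The two-point bound yields
\[
\mathcal R_n(\mathcal A)\ge\tfrac16\,c_0R^{-\omega N}\ge c_\gamma\,n^{-\omega/(2(1-\gamma))}.
\]
Letting $\gamma\to0$ completes the proof. \qed

\end{document}
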